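\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\tr}{^{\sf T}}
\newcommand{\C}[1]{{\cal {#1}}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gap}{{\rm gap}}
\newcommand{\res}{{\rm res}}
\newcommand{\err}{{\rm err}}
\newcommand{\prox}{{\rm prox}}

\title{The optimal cost of each block in separable convex optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The number of subproblems and the number of inner iterations that a splitting
method must spend on each block of a linearly constrained separable convex
program are determined, up to absolute constant factors and an additive term
of order $\log(1/\epsilon)$.
One pair of formulas covers every constraint matrix, every number of blocks,
and every pattern of smooth, nonsmooth, and strongly convex blocks.
A randomized inexact multiplier method attains all the bounds at once.
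The matching dimension-free lower bounds hold for each individual matrix, and
for randomized methods that choose the order of the blocks adaptively.
Necessary and sufficient conditions for accelerated and for linear convergence
follow.
\end{abstract}

\section{Introduction}

The subject of this paper is the separable convex program
\begin{equation}\label{Prob}
\min \; \Phi(x) = \sum_{i=1}^m f_i(x_i) + h_i(x_i)
\quad \mbox{subject to} \quad Ax = \sum_{i=1}^m A_i x_i = b .
\end{equation}
Each $f_i$ is convex with a $\zeta_i$-Lipschitz gradient, each $h_i$ is closed,
proper, and $\mu_i$-strongly convex, and $F_i = f_i + h_i$ has an
$L_i$-Lipschitz gradient.
The values $\zeta_i = 0$, $\mu_i = 0$, and $L_i = \infty$ are allowed;
the last means that $F_i$ may be nonsmooth and extended-valued.

The alternating direction multiplier method (ADMM) and its relatives treat
(\ref{Prob}) one block at a time.
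For $m \ge 3$ the direct scheme can diverge \cite{CHYY}.
A back substitution restores convergence \cite{HTY}, though it can be slow in
the worst case \cite{XXS}.
Hager and Zhang \cite{HZ16} showed that the subproblems of the corrected scheme
may be solved inexactly by an accelerated gradient loop.
In \cite{HZ20} they obtained the rate $O(1/k)$ in the number of sweeps, the
rate $O(1/k^2)$ when all blocks are strongly convex, and a linear rate under an
error bound.
Other sufficient conditions for linear convergence appear in \cite{DY,LMZ}.
Behind this work lies a question that rates for particular methods do not
answer.
For a given constraint, how many subproblems of block $i$ have to be solved,
and how many inner iterations have to be spent on them?

Sharp answers are known for special constraints, or for the worst matrix in a
class.
The closest result is that of Woodworth and Srebro \cite{WS}, who treat the
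constraint $x_1 = \cdots = x_m$ with gradient and proximal oracles and show that
randomization saves a factor of order $\sqrt{m}$; see also \cite{Def,LZ}, and
\cite{HBM} for networks.
Bounds for worst-case matrices are given in \cite{OX,SCKR}, and in \cite{LG}
for block methods that obey a linear span condition.
Optimal nonergodic bounds for inexact augmented Lagrangian methods, without a
division into blocks, are given in \cite{SGW}.
Randomized methods for general matrices have bounds in terms of the norms
$\|A_i\|$ or related coordinate constants \cite{AQRY,CERS}, sometimes improved by
leverage scores or effective resistances \cite{AKK,HBM}.
Sliding methods \cite{Lan,LO} separate the costs of two oracles.

We answer the question for every matrix.
After the normalization in Section~\ref{model}, define for $s > 0$
\begin{eqnarray}
\chi_i(s) &=& \max \Big\{ \ip{\lambda}{A_i x_i} \, : \, Ax = 0, \;
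\sum_j (\mu_j + s)\|x_j\|^2 \le 1, \label{chi} \\
&& \hspace{1.5in} \sum_j (L_j^{-1} + s)\|A_j\tr\lambda\|^2 \le 1 \Big\},
\nonumber \\
\kappa_i(s) &=& \max \Big\{ \sqrt{\zeta_i}\,\|x_i\| \, : \, Ax = 0, \;
\sum_j (\mu_j + s)\|x_j\|^2 \le 1 \Big\}, \label{kappa}
\end{eqnarray}
and set
\begin{equation}\label{IJ}
I_i(\epsilon) = \int_\epsilon^1 \chi_i(s) \, \frac{ds}{s}, \qquad
J_i(\epsilon) = \int_\epsilon^1 \kappa_i(s) \, \frac{ds}{s} .
\end{equation}
We prove that, to reach accuracy $\epsilon$, it is necessary and sufficient to
solve $I_i(\epsilon)$ subproblems of block $i$ using
$I_i(\epsilon) + J_i(\epsilon)$ inner iterations in total.
This holds up to absolute constant factors and an additive
$O(\log(1/\epsilon))$.
One algorithm attains all $2m$ bounds together (Theorem~\ref{upper}), while the
lower bound for block $i$ persists when work on the other blocks is not charged
(Theorem~\ref{lower}).
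To this precision there is therefore no tradeoff between blocks, and none
between outer and inner iterations.
We know of no earlier characterization that holds matrix by matrix.

Only access to the functions is counted; linear algebra with $A$ is free.
The constants $\zeta_i$, $\mu_i$, $L_i$ and a bound on the distance to a solution
are taken as known.
As is usual for dimension-free complexity, the lower bounds need high
dimension.
To keep $A$ fixed, we let the variables be matrices with $d$ columns.
The upper bounds hold for all $d \ge 1$ and the lower bounds for large $d$.

Several tools are borrowed.
The inner loop is the accelerated loop of \cite{HZ16}.
We apply it to a contracted function, as in \cite{DN,LO}, and use its output in
the manner of the hybrid extragradient method \cite{SS}.
The outer loop works with Spingarn's partial inverse \cite{Sp}.
It first decreases a regularization, as in \cite{AH}, and then accumulates one,
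as in \cite{AZ,CL,LOZ}.
The lower bound hides maxima of affine functions in a random frame
\cite{Nem} and uses a direct sum of hard problems \cite{WS}.
The new ingredients are a correction step whose length for block $i$ depends
only on $\chi_i$, and a construction that turns a maximizer in (\ref{chi}) into
a hard problem.

Section~\ref{model} fixes the model and Section~\ref{algorithm} gives the
algorithm.
Sections~\ref{inner} and \ref{analysis} prove the upper bounds,
Section~\ref{lowersec} proves the lower bounds, and Section~\ref{examples}
evaluates the formulas.

\subsection{Notation}
The block $x_i$ is $n_i$ by $d$, and $n = \sum_i n_i$.
Variables carry the Frobenius inner product and norm, coefficient matrices carry
the spectral norm, and $\|x\|_G^2 = \ip{x}{Gx}$.
The matrix $E_i$ places a vector in block $i$ and fills the other blocks with
zeros.
Let $\C{X}$ be the null space of $A$, let $\C{U} = \C{X}^\perp$, and let
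$\C{V} = \C{X} \times \C{U}$.
We put $\eta_i = 1/L_i$, and write $M_s$ and $N_s$ for the block diagonal matrices
with blocks $(\mu_i + s)I$ and $(\eta_i + s)I$.
For a pair $v = (x,u)$ and $s \ge 0$,
\[
v^\sharp = (u,x), \qquad \|v\|_s^2 = \|x\|_{M_s}^2 + \|u\|_{N_s}^2 .
\]
Finally, $t_+ = \max\{t,0\}$, and $c_0$ denotes a positive absolute constant
whose value may change between statements.

\section{Problem Class and Cost}
\label{model}
We assume that $\mu_i + \zeta_i \le L_i$ and $\mu_i < L_i$.
Row operations preserve the feasible set, so we take $AA\tr = I$.
The starting guess is projected onto $\{x : Ax = b\}$.
After a translation and the addition of linear terms to the $h_i$, we have
$b = 0$ and the starting guess is $(x,\lambda) = (0,0)$.
After a scaling of $x$ and $\Phi$, the known distance bound says that some
solution $x^*$ and multiplier $\lambda^*$ satisfy
\begin{equation}\label{prior}
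u^* := -A\tr\lambda^* \in \partial\Phi(x^*), \qquad
v^* := (x^*,u^*) \in \C{V}, \qquad \|v^*\| \le 1 .
\end{equation}
Let $\C{F}$ be the class of all such problems, for all $d$, with the given $A$
and the given constants.
Three common measures of error are
\begin{eqnarray*}
\gap(z) &=& \Phi(z) + \ip{\lambda^*}{Az} - \Phi(x^*), \\
\err(z) &=& |\Phi(z) - \Phi(x^*)| + \|Az\|, \\
\res(z) &=& \inf \big\{ (\|Az\|^2 + \|g + A\tr\lambda\|^2)^{1/2} :
g \in \partial\Phi(z), \; \lambda \mbox{ arbitrary} \big\}.
\end{eqnarray*}
They satisfy $0 \le \gap \le \err \le \gap + 2\,\res$.

A {\it call} to block $i$ either evaluates $f_i$ and $\nabla f_i$ at a point, or
returns a minimizer of $h_i + r$ and the minimum value, where $r$ is a closed
proper convex function chosen by the method.
A {\it subproblem} of block $i$ is an uninterrupted run of calls to that block,
of any length.
A {\it method} is any randomized procedure that makes calls and outputs a point
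$z$, with a total number of calls bounded independently of $d$.
Its choices, including the choice of the next block, may depend on all earlier
answers.
Let $P_i$ and $W_i$ be its numbers of subproblems and of calls for block $i$.

Fix $\omega = 2^{-k_0}$, with $k_0$ a positive integer, so small that for all $i$,
\begin{equation}\label{omega}
(\mu_i + \omega)\Big( \frac{1}{L_i - \zeta_i/2} + \omega \Big) \le 1,
\quad \mbox{and} \quad
\omega \le \min\{\zeta_i/4, \, 1/\zeta_i\} \mbox{ if } \zeta_i > 0 .
\end{equation}
This number does not depend on $A$ or $d$.
Throughout the paper, $0 < \epsilon \le 2^{-12}\omega^2$.
For $0 < s \le \omega$, we have
\begin{equation}\label{small}
(\mu_i + s)(\eta_i + s) \le 1, \quad
\mu_i + s \le 1/s, \quad \eta_i + s \le 1/s, \quad
\zeta_i(\eta_i + s) \le 2 .
\end{equation}

Put $s_k = \min\{\omega, 2^{-k}\}$, and let $\phi$ be $\chi_i$ or $\kappa_i$.
Then $\phi$ is nonincreasing and $\phi(s/2) \le 2\phi(s)$.
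If $2^{-12}\epsilon \le 2^{-K} \le 2^{12}\epsilon$, then $K \ge 2k_0$, and therefore
\begin{equation}\label{sums}
\frac{1}{c_0} \int_\epsilon^1 \phi(s) \frac{ds}{s} \le
\sum_{k=0}^K \phi(s_k) \le 2 \sum_{k=k_0}^K \phi(2^{-k}) \le
c_0 \int_\epsilon^1 \phi(s) \frac{ds}{s} .
\end{equation}

\section{Algorithm Structure}
\label{algorithm}
Every pair $(z,g)$ has a unique orthogonal decomposition $v + r^\sharp$ with
$v, r \in \C{V}$.
Write $r \in \C{T}(v)$ when $g \in \partial\Phi(z)$; in that case
$\res(z) \le \|r\|$.
Under the identification of $(x,u)$ with $x + u$, the operator $\C{T}$ is the
partial inverse of $\partial\Phi$ with respect to $\C{X}$, which is maximal
monotone \cite{Sp}.
Hence, for $s > 0$ and an anchor $c \in \C{V}$, there is a unique
$v = \C{R}(s,c) \in \C{V}$ with $s(c - v) \in \C{T}(v)$.
For two points of the graph, the orthogonality of $\C{X}$ and $\C{U}$, together
with the strong monotonicity and cocoercivity of the $\partial F_i$, gives
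\begin{equation}\label{mono}
\ip{v' - v}{r' - r} = \ip{z' - z}{g' - g} \ge
\frac12 \|(z',g') - (z,g)\|_0^2 .
\end{equation}
Since $0 \in \C{T}(v^*)$, convexity and the identity in (\ref{mono}) yield
\begin{equation}\label{gapres}
\gap(z) \le \ip{z - x^*}{g - u^*} \le \|r\| \, \|(z,g) - v^*\| .
\end{equation}

The algorithm is a sequence of stages, each of which approximates one point
$\C{R}(s,c)$.

\medskip
\noindent\hrulefill\\
{\bf Algorithm 1.}
Choose $K$ with $2^{-11}\epsilon < 2^{-K} \le 2^{-10}\epsilon$, and set $v = c = 0$.
\begin{enumerate}
\item For $k = 0, 1, \ldots, K$, set $v := \mbox{Stage}(s_k, 0, v)$.
\item For $k = K-1, \ldots, 0$, set $c := v + (s_{k+1}/s_k)(c - v)$ and then
$v := \mbox{Stage}(s_k, c, v)$.
\item Set $(y,w) = v + \omega(c - v)^\sharp$. Output $z$, where
$z_i = \prox_{\omega h_i}(y_i - \omega\nabla f_i(y_i) + \omega w_i)$.
\end{enumerate}
\noindent\hrulefill
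\medskip

A stage at scale $s$ uses the matrices
\[
C = M_s^{-1} - M_s^{-1}A\tr(AM_s^{-1}A\tr)^{-1}AM_s^{-1}, \qquad
D = A\tr(AN_sA\tr)^{-1}A .
\]
They map into $\C{X}$ and $\C{U}$ respectively, and for every $\xi$,
\begin{equation}\label{riesz}
\ip{M_s C\xi}{x} = \ip{\xi}{x} \;\; (x \in \C{X}), \qquad
\ip{N_s D\xi}{u} = \ip{\xi}{u} \;\; (u \in \C{U}).
\end{equation}
Also $0 \preceq C \preceq M_s^{-1}$ and $0 \preceq D \preceq N_s^{-1}$.
Let $C_i$ and $D_i$ be their diagonal blocks.
By (\ref{riesz}), the set $\{x_i : x \in \C{X}, \|x\|_{M_s} \le 1\}$ has support
function $\|\cdot\|_{C_i}$, so it is the image of the unit ball under
$C_i^{1/2}$.
The same holds for $\C{U}$ and $D_i$.
Thus, for every $d$,
\begin{equation}\label{formula}
\chi_i(s) = \|C_i^{1/2}D_i^{1/2}\|, \qquad \kappa_i(s)^2 = \zeta_i\|C_i\| .
\end{equation}
The sampling weights and the proximal matrices are
\[
\nu_i = 1 + \chi_i(s), \qquad \nu = \sum_{i=1}^m \nu_i, \qquad
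\Gamma_i = C_i/\nu_i + (\eta_i + s)I, \qquad H_i = \Gamma_i^{-1} .
\]
We have $\|D_i^{1/2}\Gamma_i D_i^{1/2}\| \le \chi_i^2/\nu_i + 1 \le \nu_i$, and
$(\mu_i + s)\|\Gamma_i\| \le 2$ by (\ref{small}).
Consequently,
\begin{equation}\label{metric}
C_i \preceq \nu_i\Gamma_i, \quad D_i \preceq \nu_i H_i, \quad
(\eta_i + s)I \preceq \Gamma_i, \quad (\mu_i + s)I \preceq 2H_i .
\end{equation}

\medskip
\noindent\hrulefill\\
{\bf Algorithm 2:} $\mbox{Stage}(s,c,v^0)$.
Let $T = \lceil 16128\,\nu \rceil$.
For $t = 0, \ldots, T-1$, with $v^t = (x^t,u^t)$:
\begin{enumerate}
\item Draw $i$ with probability $\nu_i/\nu$, and let $(y,w)$ be block $i$ of
$v^t + s(c - v^t)^\sharp$.
\item Compute $(z,g)$ by Algorithm 3, and set $\alpha = z - y$, $\beta = g - w$.
\item Set $\displaystyle x^{t+1} = x^t - \frac{CE_i(\beta - s\alpha)}{18\nu_i}$ and
$\displaystyle u^{t+1} = u^t - \frac{DE_i(\alpha - s\beta)}{18\nu_i}$.
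\end{enumerate}
Return the mean of $v^0, \ldots, v^{T-1}$.

\noindent\hrulefill
\medskip

Step~3 takes the place of the back substitution and the multiplier update of
\cite{HZ16}.
The numerical constants have not been optimized.

\section{Inner Loop}
\label{inner}
Suppose that block $i$ has been drawn for the $k$-th time in the current stage.
Let $\bar{z}$ be the mean of its $k-1$ earlier outputs $z$ in this stage, with
$\bar{z} = 0$ if $k = 1$.
Define
\[
\psi(\xi) = k f_i\Big( \frac{(k-1)\bar{z} + \xi}{k} \Big) - (k-1)f_i(\bar{z}),
\qquad
Q(\xi) = \frac12\|\xi - y\|_{H_i}^2 - \ip{w}{\xi} .
\]
The function $\psi$ is convex, $\psi \le f_i$, and $\nabla\psi$ has Lipschitz
constant $\zeta_i/k$.
Later subproblems in a stage are therefore cheaper than earlier ones.

\medskip
\noindent\hrulefill\\
{\bf Algorithm 3.}
Let $\gamma = 2\|\Gamma_i\|$, let $\bar{l}$ be the least positive integer with
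$\zeta := \bar{l}(\bar{l}+1)/(4\gamma) \ge \zeta_i/k$, and set $a^0 = b^0 = y$.
For $l = 1, \ldots, \bar{l}$, with $\theta_l = 2/(l+1)$, set
\begin{eqnarray*}
\bar{a}^l &=& (1 - \theta_l)a^{l-1} + \theta_l b^{l-1}, \\
b^l &=& \arg\min_\xi \Big\{ \ip{\nabla\psi(\bar{a}^l)}{\xi} + h_i(\xi) + Q(\xi)
+ \frac{\zeta}{l}\|\xi - b^{l-1}\|^2 \Big\}, \\
a^l &=& (1 - \theta_l)a^{l-1} + \theta_l b^l .
\end{eqnarray*}
Return $z = a^{\bar{l}}$ and $g = w - H_i(z - y) - (b^{\bar{l}} - y)/\gamma$.

\noindent\hrulefill
\medskip

\begin{lemma}\label{lem-inner}
Let $g^\circ \in \partial F_i(z^\circ)$, and define
\[
S = \|\alpha\|_{H_i}^2 + \|\beta\|_{\Gamma_i}^2, \qquad
\Delta = \psi(z) - f_i(z^\circ) - \ip{\nabla f_i(z^\circ)}{z - z^\circ} .
\]
Then
\begin{equation}\label{visit}
\ip{z - z^\circ}{g - g^\circ} - \ip{\alpha}{\beta} \ge
\frac{S}{3} + \Delta + \frac{\mu_i}{2}\|z - z^\circ\|^2
+ \frac{\eta_i}{2}\|g - g^\circ\|^2 .
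\end{equation}
For fixed $z^\circ$, the sum of $\Delta$ over all draws of block $i$ in a stage
is nonnegative.
\end{lemma}

\begin{proof}
Let $\Psi = \psi + h_i + Q$ and $\xi \in \mbox{dom}\, h_i$.
Bound $\psi(a^l)$ by its linearization at $\bar{a}^l$ plus
$\frac12\zeta\theta_l^2\|b^l - b^{l-1}\|^2$, and note that $\theta_l/2 \le 1/l$.
Convexity, and the strong convexity of the problem that defines $b^l$, then give
\begin{eqnarray*}
\Psi(a^l) - \Psi(\xi) &\le& (1 - \theta_l)\big(\Psi(a^{l-1}) - \Psi(\xi)\big)
- \frac{\theta_l}{2}\|\xi - b^l\|_{H_i}^2 \\
&& \quad + \frac{\theta_l\zeta}{l}\big(\|\xi - b^{l-1}\|^2 - \|\xi - b^l\|^2\big),
\end{eqnarray*}
where the first term on the right is absent for $l = 1$.
Multiply by $l(l+1)$ and sum.
Since $z$ is the mean of the $b^l$ with weights proportional to $l$, Jensen's
inequality yields the estimate of \cite[Section~5]{HZ16},
\[
\Psi(\xi) - \Psi(z) \ge \frac12\|\xi - z\|_{H_i}^2 +
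\frac{1}{2\gamma}\big(\|\xi - b^{\bar{l}}\|^2 - \|\xi - y\|^2\big).
\]
Put $\delta = b^{\bar{l}} - y$, so that $\beta = -H_i\alpha - \delta/\gamma$.
Expanding $Q$ around $z$ turns this estimate into
\[
(\psi + h_i)(\xi) \ge (\psi + h_i)(z) + \ip{g}{\xi - z} + \ip{\alpha}{\beta}
+ \|\alpha\|_{H_i}^2 + \frac{\|\delta\|^2}{2\gamma} .
\]
By the choice of $\gamma$,
$\|\beta\|_{\Gamma_i}^2 \le 2\|\alpha\|_{H_i}^2 + \|\delta\|^2/\gamma$, so the last
two terms add up to at least $S/3$.
Since $\psi \le f_i$, the affine function
\[
\ell(\xi) = (\psi + h_i)(z) + \ip{g}{\xi - z} + \ip{\alpha}{\beta} + S/3
\]
lies below $F_i$.
If $L_i < \infty$, then $F_i - \ell$ is nonnegative with an $L_i$-Lipschitz
gradient.
Hence, in all cases,
$F_i(z^\circ) - \ell(z^\circ) \ge \frac12\eta_i\|g - g^\circ\|^2$.
Moreover, $g^\circ - \nabla f_i(z^\circ) \in \partial h_i(z^\circ)$, which implies
\[
(\psi + h_i)(z) \ge \Delta + F_i(z^\circ) + \ip{g^\circ}{z - z^\circ}
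+ \frac{\mu_i}{2}\|z - z^\circ\|^2 .
\]
These two inequalities give (\ref{visit}).

Over the first $k$ draws, the values $\psi(z)$ telescope to $kf_i(\hat{z})$,
where $\hat{z}$ is the mean of the $k$ outputs.
The sum of the $\Delta$ is thus
$k[f_i(\hat{z}) - f_i(z^\circ) - \ip{\nabla f_i(z^\circ)}{\hat{z} - z^\circ}]$,
which is nonnegative.
\end{proof}

\section{Upper Bounds}
\label{analysis}
We first show that one stage reduces the distance to its target by a fixed
factor.

\begin{lemma}\label{lem-stage}
Let $0 < s \le \omega$, let $c, v^0 \in \C{V}$, and put $v^\circ = \C{R}(s,c)$.
The output $v$ of $\mbox{\rm Stage}(s,c,v^0)$ satisfies
\[
\E\|v - v^\circ\|_s^2 \le \frac{1}{64}\|v^0 - v^\circ\|_s^2 .
\]
In expectation, the stage uses at most $c_0(1 + \chi_i(s))$ subproblems and
$c_0(1 + \chi_i(s) + \kappa_i(s))$ calls for block $i$.
\end{lemma}

\begin{proof}
Let $(z^\circ,g^\circ) = v^\circ + s(c - v^\circ)^\sharp$, so that
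$g_j^\circ \in \partial F_j(z_j^\circ)$ for each $j$.
Write $e^t = v^t - v^\circ = (x,u)$, and define
\[
X_j = x_j - su_j, \quad U_j = u_j - sx_j, \quad
G_j = -\ip{X_j}{U_j} + \frac{\mu_j\|X_j\|^2 + \eta_j\|U_j\|^2}{14} .
\]
If block $i$ is drawn, then $z - z_i^\circ = X_i + \alpha$ and
$g - g_i^\circ = U_i + \beta$.
In (\ref{visit}) we use the inequality
$\frac12\|a + b\|^2 \ge \frac{1}{14}\|a\|^2 - \frac{1}{12}\|b\|^2$ and the bound
$\mu_i\|\alpha\|^2 + \eta_i\|\beta\|^2 \le 2S$ from (\ref{metric}).
The result is
\begin{equation}\label{cross}
\ip{\alpha}{U_i} + \ip{\beta}{X_i} \ge G_i + \Delta + S/6 .
\end{equation}
By (\ref{riesz}),
\[
\|e^{t+1}\|_s^2 = \|e^t\|_s^2 - \frac{\ip{\alpha}{U_i} + \ip{\beta}{X_i}}{9\nu_i}
+ \frac{\|\beta - s\alpha\|_{C_i}^2 + \|\alpha - s\beta\|_{D_i}^2}{(18\nu_i)^2} .
\]
Since $C_i, D_i \preceq I/s$, it follows from (\ref{metric}) that the last
numerator is at most
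\[
2\|\beta\|_{C_i}^2 + 2\|\alpha\|_{D_i}^2 + 2s\|\alpha\|^2 + 2s\|\beta\|^2
\le (2\nu_i + 4)S \le 6\nu_i S .
\]
When (\ref{cross}) is inserted, the terms in $S$ cancel and we obtain
\begin{equation}\label{onestep}
\|e^{t+1}\|_s^2 + \frac{\Delta}{9\nu_i} \le \|e^t\|_s^2 - \frac{G_i}{9\nu_i} .
\end{equation}

Given the past, the mean of $G_i/(9\nu_i)$ is $\sum_j G_j/(9\nu)$.
Because $\ip{x}{u} = 0$, we have $\sum_j \ip{X_j}{U_j} = -s\|e^t\|^2$.
By (\ref{small}), $\mu_j\|X_j\|^2 \ge \frac12\mu_j\|x_j\|^2 - s\|u_j\|^2$ and
$\eta_j\|U_j\|^2 \ge \frac12\eta_j\|u_j\|^2 - s\|x_j\|^2$.
Hence $\sum_j G_j \ge \|e^t\|_s^2/28$.
Now sum (\ref{onestep}) over $t$ and take expectations.
By Lemma~\ref{lem-inner}, the terms in $\Delta$ have a nonnegative sum on every
sample path, so
\[
\sum_{t=0}^{T-1} \E\|e^t\|_s^2 \le 252\,\nu\,\|e^0\|_s^2 .
\]
The first claim follows from convexity and $16128 = 64 \cdot 252$.

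The number $P$ of draws of block $i$ has mean $T\nu_i/\nu \le 2^{14}\nu_i$.
The $k$-th draw takes at most $1 + (8\zeta_i\|\Gamma_i\|/k)^{1/2}$ inner
iterations of two calls each.
There are thus at most $P + 2(8\zeta_i\|\Gamma_i\|P)^{1/2}$ inner iterations.
By (\ref{small}) and (\ref{formula}),
$\zeta_i\|\Gamma_i\| \le \kappa_i(s)^2/\nu_i + 2$.
Jensen's inequality finishes the count.
\end{proof}

The next lemma controls the motion of the target between stages.

\begin{lemma}\label{lem-move}
Let $r \in \C{T}(v)$, $0 < s \le \omega$, and $c \in \C{V}$.
Put $v' = \C{R}(s,c)$, $r' = s(c - v')$, and $e = c - v - r/s$.
Then
\[
\|v' - v\| \le \|e\|, \qquad \|r' - r\| \le s\|e\|, \qquad
\|v' - v\|_s \le \sqrt{2s}\,\|e\| .
\]
\end{lemma}

\begin{proof}
With $\delta = v' - v$, we have $r' - r = s(e - \delta)$.
By (\ref{mono}), $\ip{\delta}{e - \delta} \ge 0$, which gives the first two bounds.
Next, $\delta = (z',g') - (z,g) - (r' - r)^\sharp$.
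Hence (\ref{mono}) and (\ref{small}) imply
\[
\|\delta\|_s^2 = \|\delta\|_0^2 + s\|\delta\|^2 \le
4s\ip{\delta}{e - \delta} + 2s\|e - \delta\|^2 + s\|\delta\|^2 \le 2s\|e\|^2 ,
\]
which is the third bound.
\end{proof}

\begin{theorem}\label{upper}
For every problem in $\C{F}$, the output of Algorithm~$1$ satisfies
$\max\{\gap(z), \err(z), \res(z)\} \le \epsilon$ with probability at least $9/10$.
For all $i$,
\[
\E P_i \le c_0\big(I_i(\epsilon) + \log(1/\epsilon)\big), \qquad
\E W_i \le c_0\big(I_i(\epsilon) + J_i(\epsilon) + \log(1/\epsilon)\big).
\]
\end{theorem}

\begin{proof}
The counts follow from Lemma~\ref{lem-stage} and (\ref{sums}).
Let $\sigma = 2^{-K}$, and let $|\cdot|$ and $|\cdot|_s$ denote the root mean
squares of $\|\cdot\|$ and $\|\cdot\|_s$.

{\bf Step 1.}
Put $v_s = \C{R}(s,0)$.
Lemma~\ref{lem-move}, applied to $0 \in \C{T}(v^*)$, gives
\begin{equation}\label{path}
\|v_s - v^*\| \le 1, \qquad \|v_s\| \le 1, \qquad \|v_s - v^*\|_s \le \sqrt{2s} .
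\end{equation}
We claim that $|v - v_s|_s \le \sqrt{s}$ after stage $k \ge k_0$, where $s = s_k$.
The stages $0, \ldots, k_0$ all have the target $v_\omega$, and
$\|v_\omega\|_\omega \le \omega^{-1/2}$ by (\ref{small}).
They leave an error of at most $8^{-k_0}\omega^{-1/2} \le \sqrt{\omega}$.
If the claim holds for $s$, then (\ref{path}) gives
$|v - v_{s/2}|_{s/2} \le (2 + \sqrt2)\sqrt{s}$, and the next stage reduces this
below $\sqrt{s/2}$.
This proves the claim.

{\bf Step 2.}
After $t$ stages of Step~2, let $s \le 2^t\sigma$ and $c$ be the current
parameters, and put $v^\circ = \C{R}(s,c)$ and $r = s(c - v^\circ)$.
We claim that
\begin{equation}\label{up}
|v - v^\circ|_s \le 2^{-3t/2}\sqrt{\sigma} .
\end{equation}
This was just proved for $t = 0$.
If the next scale is again $s$, then the target does not move and
Lemma~\ref{lem-stage} continues the induction.
Otherwise the new parameters are $2s$ and $(c + v)/2$.
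Lemma~\ref{lem-move} applies to $r \in \C{T}(v^\circ)$ with $e = (v - v^\circ)/2$,
so the new target $v'$ and its residual $r'$ satisfy
\[
\|v' - v^\circ\| \le \frac{\|v - v^\circ\|_s}{2\sqrt{s}}, \quad
\|r' - r\| \le \sqrt{s}\,\|v - v^\circ\|_s, \quad
\|v' - v^\circ\|_{2s} \le \|v - v^\circ\|_s .
\]
Thus $\|v - v'\|_{2s} \le (1 + \sqrt2)\|v - v^\circ\|_s$.
Since $(1 + \sqrt2)/8 < 2^{-3/2}$, (\ref{up}) follows.
It also follows that $|v' - v^\circ| \le 2^{-t-1}$ and $|r' - r| \le 2^{-t}\sigma$.
Summing these increments and using (\ref{path}), we have at the end of Step~2,
where $t = K$ and $s = \omega$,
\[
|v^\circ - v^*| \le 2, \qquad |r| \le 3\sigma, \qquad
|v - v^\circ| \le \sigma^2/\sqrt{\omega} .
\]

{\bf Step 3.}
Let $(z^\circ,g^\circ) = v^\circ + r^\sharp$ and $e = v - v^\circ$, so that
$\|(y,w) - (z^\circ,g^\circ)\| \le 2\|e\|$.
With $f = \sum_i f_i$, the map $I - \omega\nabla f$ is nonexpansive, and
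\[
g := w + \omega^{-1}\big[(y - \omega\nabla f(y)) - (z - \omega\nabla f(z))\big]
\in \partial\Phi(z).
\]
The proximal formula in Step~3 returns $z^\circ$ when $(y,w) = (z^\circ,g^\circ)$.
Hence $\|z - z^\circ\| \le 4\|e\|$, $\|z - y\| \le 6\|e\|$, and
$\|g - g^\circ\| \le 8\|e\|/\omega$.
Since $\sigma \le \omega^2$, we get $|(z,g) - (z^\circ,g^\circ)| \le 9\sigma$.
In root mean square, $(z,g)$ is therefore within $12\sigma$ of $\C{V}$ and within
$3$ of $v^*$.
By (\ref{gapres}) and the Cauchy--Schwarz inequality,
$\E[\gap(z) + 2\,\res(z)] \le 60\sigma < \epsilon/10$.
Markov's inequality completes the proof.
\end{proof}

\section{Lower Bounds}
\label{lowersec}
In this section $\sigma = 2^{-K}$ is chosen with
$2^{11}\epsilon < \sigma \le 2^{12}\epsilon$, and $\tau = \sigma/2$.
Put $\bar\mu_j = \mu_j + \tau$ and $\bar\eta_j = \eta_j + \tau$, so that
$\bar\mu_j\bar\eta_j < 1$.
Let $\C{H}$ be the class of problems in which each $F_j$ is $\bar\mu_j$-strongly
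convex with a $\bar\eta_j^{-1}$-Lipschitz gradient, and $\|v^*\|^2 \le 1/2$.
We first work with a stronger oracle.
An {\it exact call} returns the minimizer of $F_j + r$ for any closed proper
convex $r$, together with the value and the gradient of $F_j$ there.
Of the conditions on $\omega$, the next two lemmas use only
$(\mu_j + \omega)(\eta_j + \omega) \le 1$.

For $v = (x,u)$, define the quadratic forms
\begin{equation}\label{B}
B_j(v) = \frac{\ip{u_j - \bar\mu_j x_j}{x_j - \bar\eta_j u_j}}
{1 + \bar\mu_j\bar\eta_j}
= \ip{x_j}{u_j} - \frac{\bar\mu_j\|x_j\|^2 + \bar\eta_j\|u_j\|^2}
{1 + \bar\mu_j\bar\eta_j} .
\end{equation}
We will see that block $j$ can conceal a part of the solution on which $B_j$ is
positive.
The following lemma supplies the pieces from which the solution is built.

\begin{lemma}\label{lem-pair}
Let $d = 1$, $\sigma \le s \le \omega$, and $\chi = \chi_i(s) \ge 20$.
There are $v^\pm = (x^\pm,u^\pm) \in \C{V}$ such that
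\begin{enumerate}
\item[\rm (a)] $B_i(v^+) \ge \chi - 3$ and $B_i(v^-) + B_i(v^+) \ge -5$;
\item[\rm (b)] for $j \ne i$, either $B_j(v^-) + B_j(v^+) > 0$, or block $j$
vanishes in both $v^-$ and $v^+$;
\item[\rm (c)] $\|v^-\|^2 + \|v^+\|^2 \le 9/s$ and
$\|x^-\|_{M_s}^2 + \|x^+\|_{M_s}^2 \ge 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $(x,u) \in \C{V}$ with $\|x\|_{M_s} = \|u\|_{N_s} = 1$ and
$\ip{x_i}{u_i} = \chi$.
The first-order conditions for (\ref{chi}) state that
$E_iu_i - \chi M_sx \in \C{U}$ and $E_ix_i - \chi N_su \in \C{X}$.
Hence
\[
p = (x, \; M_sx - E_iu_i/\chi) \quad \mbox{and} \quad
q = (N_su - E_ix_i/\chi, \; u)
\]
belong to $\C{V}$.
Set $v^\pm = p \pm q$.
For any quadratic form, the sum of the values at $v^-$ and $v^+$ is twice the sum
of the values at $p$ and $q$.

Since $M_sN_s \preceq I$, both $\|p\|_s^2$ and $\|q\|_s^2$ are at most
$1 + (1 + 1/\chi)^2 \le 9/4$.
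Together with $\|x\|_{M_s} = 1$, this proves (c).

For $j \ne i$, block $j$ of $p$ and of $q$ has the form $(\xi, a\xi)$, with
$a = \mu_j + s$ and $a = 1/(\eta_j + s)$ respectively.
Both numbers lie strictly between $\bar\mu_j$ and $1/\bar\eta_j$.
The first expression in (\ref{B}) now gives (b).

For (a), put $\mu = \mu_i + s$ and $\eta = \eta_i + s$.
Then $\mu\|x_i\|^2 \le 1$ and $\eta\|u_i\|^2 \le 1$, so $\mu\eta\chi^2 \le 1$.
The form $B_i$ is bounded below by
$B(x',u') = \ip{x_i'}{u_i'} - \mu\|x_i'\|^2 - \eta\|u_i'\|^2$.
Direct calculation gives
\begin{eqnarray*}
B(p) &=& -1 - \eta\|\mu x_i - u_i/\chi\|^2 \;\ge\; -1 - 4/\chi^2, \\
B(q) &=& -1 - \mu\|\eta u_i - x_i/\chi\|^2 \;\ge\; -1 - 4/\chi^2,
\end{eqnarray*}
and
\[
B(p+q) - B(p) - B(q) = \chi - 3\mu\eta\chi +
\frac{1 + \mu\|x_i\|^2 + \eta\|u_i\|^2}{\chi} \ge \chi - \frac{2}{\chi} .
\]
These bounds imply (a).
\end{proof}

Define
\[
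T_{ik} = \lfloor \chi_i(2^{-k})/20 \rfloor, \qquad T_i = \sum_{k=k_0}^K T_{ik} .
\]

\begin{lemma}\label{lem-hard}
Suppose that a method using exact calls achieves $\gap(z) \le \epsilon$ with
probability at least $2/3$ on every problem in $\C{H}$.
For any $\pi_1, \ldots, \pi_m \ge 0$, there is a problem in $\C{H}$ on which
$\sum_i \pi_iP_i \ge \frac14\sum_i \pi_iT_i$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
We may assume that $\sum_j \pi_jT_j > 0$.
Put $\varphi_i = \pi_iT_i/\sum_j \pi_jT_j$ and $\gamma_k = 2^{-7}\sigma(3/2)^{K-k}$.
Below, $i$ ranges over the indices with $\varphi_i > 0$, and $j$ ranges over all
blocks.

{\bf The solution.}
For each $i$ we form a chain $v_{it} = (x_{it},u_{it})$, $1 \le t \le 2T_i$, of
elements of $\C{V}$ with one column.
For $k = k_0, \ldots, K$ in this order, the chain contains $T_{ik}$ copies of the
ordered pair $(v^-,v^+)$ of Lemma~\ref{lem-pair} for $s = 2^{-k}$, each multiplied
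by $(\varphi_i\gamma_k/T_{ik})^{1/2}$.
Scales with $T_{ik} = 0$ are skipped.
Let the $o_{it} \in \mathbb{R}^d$ be a uniformly random orthonormal family, and
set
\[
v^* = \sum_{i,t} v_{it}\,o_{it}\tr \in \C{V} .
\]
By Lemma~\ref{lem-pair}(c),
$\|v^*\|^2 \le 9\sum_k 2^k\gamma_k \le 36 \cdot 2^{-7} < 1/2$.

Call $t \in \{0, \ldots, 2T_i\}$ a {\it stop} of block $j$ in chain $i$ if
$t = 2T_i$, if $j = i$ and $t$ is odd, or if $j \ne i$ and $t$ is even.
Denote the set of these stops by $\C{S}_{ji}$.
If $j = i$ and the odd stop $t$ belongs to scale $k$, then the remainder of the
chain consists of one multiple of $v^+$ followed by complete pairs.
By Lemma~\ref{lem-pair}(a),
\[
\sum_{t' > t} B_i(v_{it'}) \ge \varphi_i\Big(
\gamma_k\frac{\chi_i(2^{-k}) - 3}{T_{ik}} - 5\sum_{k' = k}^K \gamma_{k'} \Big)
\ge \varphi_i\gamma_k(17 - 15) > 0 .
\]
If $j \ne i$, then the remainder after a stop consists of complete pairs.
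By Lemma~\ref{lem-pair}(b), the corresponding sum of $B_j$ is positive unless
block $j$ vanishes in the whole remainder.

Let $\Lambda_j = 1/\bar\eta_j - \bar\mu_j > 0$, and define
\[
g_{jit} = (u_{it} - \bar\mu_jx_{it})_j, \qquad
z_{jit} = (x_{it})_j - g_{jit}/\Lambda_j .
\]
Then $\ip{g_{jit}}{z_{jit}}$ equals $B_j(v_{it})$ times the positive factor
$(1 + \bar\mu_j\bar\eta_j)/(1 - \bar\mu_j\bar\eta_j)$.
Since there are finitely many stops, there is a $\delta > 0$ such that
\begin{equation}\label{stop}
\sum_{t' > t} \big( \ip{g_{jit'}}{z_{jit'}} - \delta\|g_{jit'}\|^2 \big) \ge 0
\quad \mbox{for all } j, \; i, \mbox{ and } t \in \C{S}_{ji} .
\end{equation}

{\bf The functions.}
Put $z_j^* = \sum_{i,t} z_{jit}o_{it}\tr$ and $g_j^* = \sum_{i,t} g_{jit}o_{it}\tr$,
and fix $R > \max_j\|z_j^*\|$.
Neither $\delta$ nor $R$ depends on $d$ or on the random family.
Define
\begin{equation}\label{Gj}
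G_j(\xi) = \sum_i \max_{t \in \C{S}_{ji}} \sum_{t' \le t}
\big( \ip{g_{jit'}}{\xi\,o_{it'}} - \delta\|g_{jit'}\|^2 \big)
\end{equation}
and
\begin{equation}\label{Fj}
F_j(x_j) = \frac{\bar\mu_j}{2}\|x_j\|^2 +
\min_{\|\xi\| \le R}\Big\{ G_j(\xi) + \frac{\Lambda_j}{2}\|x_j - \xi\|^2 \Big\}.
\end{equation}
The second term in (\ref{Fj}) is a Moreau envelope, so $F_j$ has the convexity
and smoothness required in $\C{H}$.
By (\ref{stop}), each maximum in $G_j(z_j^*)$ is attained at $t = 2T_i$.
Hence $g_j^* \in \partial G_j(z_j^*)$.
Since $x_j^* = z_j^* + g_j^*/\Lambda_j$, we get
$\nabla F_j(x_j^*) = \bar\mu_jx_j^* + g_j^* = u_j^*$.
The problem therefore lies in $\C{H}$, and $v^*$ is its unique solution pair.

{\bf A simulated run.}
Give each chain a level $\ell_i$, initially $0$, and call $o_{it}$ {\it hidden}
when $t > \ell_i$.
At a call to block $j$, first raise every $\ell_i$ to the least stop in
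$\C{S}_{ji}$ that is at least $\ell_i$.
Then answer the call with the function $\tilde{F}_j$ obtained by restricting the
maxima in (\ref{Gj}) to $t \le \ell_i$.
The level $\ell_i$ moves from even to odd only at a call to block $i$, and from
odd to even only at a call to another block.
Thus $\ell_i \le 2P_i$ at the end.

Let $\tilde{x}$ be the point returned by a simulated call, and let $\tilde\xi$ be
the associated minimizer in the restricted version of (\ref{Fj}).
There is a $\delta' > 0$, independent of $d$, for which $\|\xi o_{it}\| \le \delta'$
implies $\ip{g_{jit}}{\xi o_{it}} \le \delta\|g_{jit}\|^2$ for all $j$, $i$, $t$.
Suppose that $\|\tilde\xi o_{it}\| \le \delta'$ for every hidden $o_{it}$.
Then the restriction does not change $G_j(\tilde\xi)$, so
$F_j(\tilde{x}) = \tilde{F}_j(\tilde{x})$.
Since $\tilde{F}_j \le F_j$ everywhere, $\tilde{x}$ is also the minimizer of
$F_j + r$, and the two gradients at $\tilde{x}$ agree.
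The simulated answer is then the true answer.

The simulated run does not use hidden vectors.
Conditional on the random choices of the method and on the vectors revealed so
far, each hidden $o_{it}$ is uniform on the unit sphere of a subspace of dimension
at least $d - 2\sum_i T_i$.
Therefore
\[
\Pr\big( \|\tilde\xi o_{it}\| > \delta' \big) \le
\frac{R^2}{(\delta')^2(d - 2\sum_i T_i)} .
\]
A bound of the same form holds with $\tilde\xi$ replaced by $z'$, the projection
in the norm $\|\cdot\|_{M_\sigma}$ of the simulated output $z$ onto the ball about
the origin of radius $\|x^*\|_{M_\sigma}$; this radius is not random.
The number of calls is bounded independently of $d$.
Hence, for any fixed small $\delta'$ and all large $d$, the following event
$\C{E}$ has probability at least $5/6$: the simulated and the true runs
coincide, and $\|z'o_{it}\| \le \delta'$ for all vectors hidden at the end.

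{\bf The error.}
Suppose that $\C{E}$ occurs and that $\sum_j \pi_jP_j < \frac14\sum_j \pi_jT_j$.
The chains with $P_i \le T_i/2$ then have total weight $\sum\varphi_i \ge 1/2$.
In such a chain, at least $T_i/2$ complete pairs at the end are hidden.
These include at least half of the pairs of scale $K$, and $T_{iK} \ge 1$
because $\chi_i$ is nonincreasing.
By Lemma~\ref{lem-pair}(c), the sum of $\|x_{it}\|_{M_\sigma}^2$ over all hidden
indices is at least $\gamma_K/2$.
If $\delta'$ was chosen small enough, it follows that
\[
\|z - x^*\|_{M_\sigma}^2 \ge \|z' - x^*\|_{M_\sigma}^2 \ge
\sum_{\rm hidden}\|z'o_{it} - x_{it}\|_{M_\sigma}^2 \ge \gamma_K/4 .
\]
By strong convexity and $M_\tau \succeq M_\sigma/2$,
\[
\gap(z) \ge \frac14\|z - x^*\|_{M_\sigma}^2 \ge 2^{-11}\sigma > \epsilon .
\]
Thus the asserted cost is incurred whenever $\C{E}$ occurs and the method
succeeds.
This has probability at least $2/3 - 1/6 = 1/2$ on average over the random
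family, and hence for some fixed family.
\end{proof}

We now return to the class $\C{F}$ and the calls of Section~\ref{model}.

\begin{theorem}\label{lower}
Suppose that a method achieves $\min\{\gap(z), \err(z), \res(z)\} \le \epsilon$
with probability at least $2/3$ on every problem in $\C{F}$.
There is an absolute constant $c_0$ with the following property.
Put
\[
\hat{I}_i = \big(I_i(\epsilon) - c_0\log(1/\epsilon)\big)_+, \qquad
\hat{J}_i = \big(J_i(\epsilon) - c_0\log(1/\epsilon)\big)_+ .
\]
For any prices $\pi_i, \pi_i' \ge 0$, there is a problem in $\C{F}$ on which, with
probability at least $1/2$,
\begin{equation}\label{lowerbound}
\sum_{i=1}^m (\pi_iP_i + \pi_i'W_i) \ge \frac{1}{c_0}
\sum_{i=1}^m \big( \pi_i\hat{I}_i + \pi_i'(\hat{I}_i + \hat{J}_i) \big).
\end{equation}
\end{theorem}

\begin{proof}
We use two families of problems.
In both, $\Phi$ is $\tau$-strongly convex with a $(2/\tau)$-Lipschitz gradient.
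For $g = \nabla\Phi(z)$ this gives
$\ip{z - x^*}{g - u^*} \ge \frac{\tau}{4}\|(z,g) - v^*\|^2$, and then (\ref{gapres})
gives $\gap(z) \le 4\,\res(z)^2/\tau$.
Since $\tau > 4\epsilon$ and $\gap \le \err$, success in any of the three measures
implies $\gap(z) \le \epsilon$.

For the first family, take a problem in $\C{H}$ and split it as
\[
f_j = \theta_j\Big(F_j - \frac{\mu_j}{2}\|\cdot\|^2\Big), \qquad h_j = F_j - f_j,
\qquad \theta_j = \frac{\zeta_j}{L_j - \mu_j} \in [0,1].
\]
This problem lies in $\C{F}$.
Each call to block $j$ can be answered with one exact call to $F_j$; for an
evaluation of $f_j$, let $r$ be the indicator function of a point.
Since $W_i \ge P_i$, Lemma~\ref{lem-hard} and (\ref{sums}) give a problem on which
the left side of (\ref{lowerbound}) is at least an absolute multiple of
$\sum_i (\pi_i + \pi_i')\hat{I}_i$, with probability at least $1/2$.

For the second family, attach to each block $j$ with $\zeta_j > 0$ a new block
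$j'$ and the constraint $x_{j'} = x_j$.
Give block $j'$ the constants $(\mu,L) = (0,\zeta_j/2)$, and give block $j$ the
constants $(\mu_j, L_j - \zeta_j/2)$.
By (\ref{omega}), Lemma~\ref{lem-hard} applies to this enlarged system.
A problem in its class $\C{H}$, with functions $\hat{F}_j$ and $\hat{F}_{j'}$,
defines the problem
\[
f_j = \hat{F}_{j'} + \theta_j\Big(\hat{F}_j - \frac{\mu_j}{2}\|\cdot\|^2\Big), \quad
h_j = \hat{F}_j + \hat{F}_{j'} - f_j, \quad
\theta_j = \frac{\zeta_j/2}{L_j - \zeta_j/2 - \mu_j} \in [0,1],
\]
where $\hat{F}_{j'} = 0$ if $\zeta_j = 0$.
Adding the gradients of the two copies at most doubles $\|v^*\|^2$, so this
problem lies in $\C{F}$.
Its gap at $z$ equals the gap of the enlarged problem at the duplicated point.
A call to block $j$ can be answered with one exact call to $\hat{F}_j$ and at
most one to $\hat{F}_{j'}$.
Hence $P_{j'} \le W_j$.

It remains to bound $\chi_{i'}(s)$ from below for $s \le \omega$.
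Let $x$ attain (\ref{kappa}).
Its duplication has squared $M_s$-norm at most $2$.
The vector with $x_i$ in block $i'$, with $-x_i$ in block $i$, and with zeros
elsewhere is orthogonal to the enlarged null space.
Its squared $N_s$-norm is at most
$(4/\zeta_i + 2s)\|x_i\|^2 \le 6\|x_i\|^2/\zeta_i$.
Therefore $\chi_{i'}(s) \ge \kappa_i(s)/\sqrt{12}$.
Apply Lemma~\ref{lem-hard} with price $\pi_i'$ on block $i'$ and price zero on the
original blocks.
By (\ref{sums}), we obtain a problem on which the left side of
(\ref{lowerbound}) is at least an absolute multiple of $\sum_i \pi_i'\hat{J}_i$,
with probability at least $1/2$.
The larger of the two bounds is at least half of their sum, and
(\ref{lowerbound}) follows.
\end{proof}

\section{Examples}
\label{examples}
When the blocks have equal curvature bounds, $\chi_i$ is determined by leverage
scores.

\begin{corollary}\label{cor-lev}
Suppose that $\mu_j = \mu$ and $L_j = L$ for all $j$.
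Let $\varrho_i$ be the largest value of $\sqrt{t(1-t)}$ over the eigenvalues $t$
of $A_i\tr A_i$, and let $r_A$ be the rank of $A$.
Then
\[
\chi_i(s) = \frac{\varrho_i}{\sqrt{(\mu + s)(1/L + s)}}, \qquad
\sum_{i=1}^m \varrho_i \le \sqrt{m\min\{r_A, \, n - r_A\}} .
\]
\end{corollary}

\begin{proof}
Here $C_i = (I - A_i\tr A_i)/(\mu + s)$ and $D_i = A_i\tr A_i/(1/L + s)$, so the
formula follows from (\ref{formula}).
Over all blocks, the eigenvalues $t$ add up to $r_A$, and the numbers $1 - t$ add
up to $n - r_A$.
Hence $\sum_i \varrho_i^2 \le \min\{r_A, n - r_A\}$, and the Cauchy--Schwarz
inequality applies.
\end{proof}

For the constraint $x_1 = \cdots = x_m$, we find $\sum_i \varrho_i = \sqrt{m-1}$,
in agreement with the dependence on $m$ in \cite{WS}.
For a less familiar case, let $m$ be even, let $n_i = 1$, and impose
\[
x_1 = \cdots = x_{m/2}, \qquad x_1 + \cdots + x_m = 0 .
\]
Half of the scores $t_i = \|A_i\|^2$ equal $1 - 1/m$ and the others equal $1/m$.
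Bounds that scale with $\sum_i \|A_i\|$, as those of dual coordinate methods do,
are of order $m$.
So are bounds that scale with $\sum_i \sqrt{1 - t_i}$, which arise from treating
$\Phi$ as a finite sum on $\C{X}$.
The optimal factor is again $\sum_i \varrho_i = \sqrt{m-1}$.

For general curvature bounds, the exponent of $\epsilon$ is decided by two
subspaces:
\[
\C{X}_0 = \{x \in \C{X} : x_j = 0 \mbox{ if } \mu_j > 0\}, \qquad
\C{U}_0 = \{u \in \C{U} : u_j = 0 \mbox{ if } L_j < \infty\}.
\]

\begin{corollary}\label{cor-three}
Fix $A$ and the constants $\zeta_j$, $\mu_j$, $L_j$.
As $\epsilon$ tends to $0$, the optimal worst-case expected number of subproblems
of block $i$ is
\begin{enumerate}
\item[\rm (a)] $\Theta(1/\epsilon)$ if the form $\ip{x_i}{u_i}$ does not vanish
identically on $\C{X}_0 \times \C{U}_0$;
\item[\rm (b)] $O(\log(1/\epsilon))$ if it vanishes on both
$\C{X}_0 \times \C{U}$ and $\C{X} \times \C{U}_0$;
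\item[\rm (c)] $\Theta(1/\sqrt{\epsilon})$ in all other cases.
\end{enumerate}
In particular, $\C{F}$ can be solved with $O(\log(1/\epsilon))$ subproblems in
total if and only if {\rm (b)} holds for every $i$.
\end{corollary}

\begin{proof}
Let $\C{X}_1$ and $\C{U}_1$ be the orthogonal complements of $\C{X}_0$ in $\C{X}$
and of $\C{U}_0$ in $\C{U}$.
For $s \le 1$, $x' \in \C{X}_0$, and $x'' \in \C{X}_1$, the quantity
$\|x' + x''\|_{M_s}^2$ is comparable with $s\|x'\|^2 + \|x''\|^2$, uniformly in $s$.
The same is true for $\C{U}$ and $N_s$.
If $b_{kl}$ is the norm of the form on $\C{X}_k \times \C{U}_l$, then $\chi_i(s)$ is
comparable with $b_{00}/s + (b_{01} + b_{10})/\sqrt{s} + b_{11}$.
Integrate, and apply Theorems~\ref{upper} and \ref{lower}.
\end{proof}

The condition $\C{X}_0 = \{0\}$ says that the $A_j$ with $\mu_j = 0$ jointly have
full column rank.
The condition $\C{U}_0 = \{0\}$ says that the $A_j$ with $L_j < \infty$ jointly
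have full row rank.
Either one gives $O(1/\sqrt{\epsilon})$ calls to every block, and the two
together give $O(\log(1/\epsilon))$.

Blocks of one problem can fall into different cases.
The imaging model in \cite[Section~6]{HZ16} has an expensive smooth data block
and two cheap nonsmooth regularization blocks.
For that pattern, the regularization blocks are in case (a), while the data block
needs only $O(1/\sqrt{\epsilon})$ subproblems and gradients.
If the data term is also strongly convex, the counts drop to
$O(1/\sqrt{\epsilon})$ for the regularization blocks and $O(\log(1/\epsilon))$ for
the data block.

\section{Conclusion}
\label{conclusion}
For every constraint matrix and every pattern of curvature bounds, the cost of
block $i$ in (\ref{Prob}) is governed by two generalized singular values, $\chi_i$
and $\kappa_i$.
The first fixes the number of subproblems and the second fixes the additional
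inner work.
Algorithm~1 is optimal for all blocks and both counts at once, among all
randomized and adaptive methods, up to absolute factors and an additive
$O(\log(1/\epsilon))$ per block.
The additive term matters only for a block whose $\chi_i$ is, on average over the
scales, below an absolute constant; the exact order of the cost of such a block is
not determined here.
The algorithm factors two matrices at each scale and has large constants, so its
practical efficiency remains to be tested.

\end{document}
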